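# A d-th Root Law for Sparse Channel Estimation From Noisy DTFT Beam Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many Discrete-Time Fourier Transform (DTFT) beams are needed to estimate a sparse channel at a large uniform array with $d\ge2$ axes and $N$ elements. This covers planar arrays and transmit–receive beam pair sweeps. Measurements are coherent and carry independent Gaussian noise. Every channel with at most $L$ paths must be estimated to a fixed relative accuracy, with no grid or separation assumption. For fixed $L$ and $d$, the answer is $N\cdot\mathrm{SNR}^{-1/(2r)}$, where $r=\lfloor(2L)^{1/d}\rfloor$ for non-adaptive sweeps and $r=\lfloor L^{1/d}\rfloor$ for adaptive sweeps. It holds when the post-beamforming SNR lies between a constant multiple of $\log N$ and $N_1^{2r}$, where $N_1$ is the shortest side of the array. The non-adaptive rate is attained by a Halton subset of the twice oversampled DFT codebook, and the adaptive rate with one further round. A sweep over a Cartesian product of angle sets cannot do better than $r=1+(2L-1)/d$. The main tool is a sampling inequality for multivariate rational functions.

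**Index Terms:** Sparse channel estimation, beam sweeping, DFT beams, planar arrays, sample complexity, hyperbolic cross.

## I. INTRODUCTION

A mmWave link commonly learns its channel by sweeping beams with linear phase. The cost of an exhaustive sweep is the product of the side lengths of the arrays involved. There are two such sides for a planar array, and four for a link between two planar arrays. Since the channel has only a few paths, one would like to skip most of the beams.

Kapetanović [1] showed that this is possible at a uniform linear array (ULA) without noise. On a DFT grid, the beam response of $L$ paths is a rational function of degree $L$. As a result, $2L$ DFT beams, or $3L$ arbitrary DTFT beams, determine almost every channel once $N\ge 2L$. Such a sweep sees the paths through its sidelobes, which are weak and can cancel each other. The analysis of noise was left open in [1]. For a link, the relevant question is how many beams are needed at a given SNR.

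We answer this question for arrays with $d$ axes. For fixed $L$ and $d$, sufficiently long sides, and the SNR range of Theorem 5, the number of beams needed to estimate every $L$-path channel is, up to logarithms,

$$
N\cdot \mathrm{SNR}^{-1/(2r)},\qquad
r=\begin{cases}\lfloor(2L)^{1/d}\rfloor&\text{for non-adaptive sweeps,}\\ \lfloor L^{1/d}\rfloor&\text{for adaptive sweeps.}\end{cases}
$$

At a ULA, each added path raises $r$, so the savings fade quickly. With more axes they fade far more slowly. For $d=4$, seven arbitrary paths have the same exponent as one. This gain requires a suitable placement of the beams: thinning each axis separately gives an exponent at least linear in $L$.

The rational structure of DFT samples also underlies ESPIRA [2], which works from the full DFT. For rectangular arrays, DFT beams are used in beamspace ESPRIT [3] and in covariance reconstruction [4]. To our knowledge, none of these works gives a minimax beam count. Compressive training with pseudorandom phases [5] uses beams outside the DTFT family, and our lower bounds do not apply to it.

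The closest stability results concern super-resolution from a fully sampled aperture [6], [7]. As in the Turán–Nazarov inequality [8], the worst-case exponent there is linear in the number of colliding sources. Li [7] shows that this remains so for balls and cubes in any dimension, and that the exponent improves by a factor of about $d$ for generic configurations. In our measurement model the exponent is a $d$-th root, and it holds for all configurations.

The combinatorial reason for the root is the hyperbolic cross. Its role in exact recovery of exponential sums was identified by Sauer [9], and sample sets of the corresponding size appear in [10]. Lemma 4 below is a quantitative relative of Sauer's interpolation theorem. The main new step is Theorem 3, which carries this information across all angular scales with only a constant loss.

Section II defines the problem. Section III proves the lower bounds and constructs the beam sets. Section IV proves the sampling inequality. Section V gives the algorithm and the main theorem, Section VI compares exponents, and Section VII lists what remains open.

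## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

The array has $d\ge1$ axes of lengths $N_1\le\dots\le N_d$, and $N=N_1\cdots N_d$. Let $\mathbb T$ be the unit circle. We represent a direction with normalized angles $\theta_1,\dots,\theta_d$ by the point $(e^{i\pi\theta_1},\dots,e^{i\pi\theta_d})\in\mathbb T^d$. A channel with at most $L$ paths is

$$
h_n=\sum_{j=1}^{L}g_j\,\zeta_j^{-n},\qquad 0\le n_a<N_a,\quad 1\le a\le d, \tag{1}
$$

where $g_j\in\mathbb C$, $\zeta_j\in\mathbb T^d$ and $z^n=\prod_a z_a^{n_a}$. Gains may vanish and directions may coincide. The set of these channels is $\mathcal H_L$.

The unit norm DTFT beam with direction $z_k\in\mathbb T^d$ returns

$$
y_k=s_h(z_k)+w_k,\qquad s_h(z)\triangleq\frac1{\sqrt N}\sum_n h_nz^n, \tag{2}
$$

where the $w_k\sim\mathcal{CN}(0,1)$ are independent. Thus the squared Euclidean norm $\|h\|^2$ is the SNR after ideal beamforming. A transmit–receive beam pair fits (2) when the axes of both arrays are listed together.

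Independent noise describes beams applied in successive slots. In [1], all beams share one antenna noise vector. Our upper bounds hold in that model too, whereas the lower bounds use independence.

For $\sigma\in\{\pm1\}^d$, define the shifted DFT grid

$$
G_\sigma=\{z\in\mathbb T^d: z_a^{N_a}=\sigma_a\text{ for all }a\}.
$$

The union of these grids is the twice oversampled DFT codebook. We write $G$ for the unshifted grid, so that $\|h\|^2=\sum_{\omega\in G}|s_h(\omega)|^2$.

### B. Problem Formulation

A *scheme* selects at most $K$ beams anywhere in $\mathbb T^d$ and outputs an estimate $\hat h$. Repetitions and randomization are allowed. The scheme is *adaptive* if beams may depend on earlier observations. Fix $0<\varepsilon\le1/2$. A scheme is *reliable* at level SNR if

$$
\Pr\{\|\hat h-h\|\le\varepsilon\|h\|\}\ge0.9\quad\text{for all }h\in\mathcal H_L\text{ with }\|h\|^2\ge\mathrm{SNR}. \tag{3}
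$$

We measure the error in $h$ because it determines the beamformer and remains meaningful when paths merge. We ask three questions:

1. How many beams does a reliable non-adaptive scheme need?
2. Where should these beams point?
3. How much is gained by adaptivity?

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$, the bound on the number of paths and, in Theorem 5, $\varepsilon$.

## III. SAMPLING INTERPRETATION

A sweep samples the function $s_h$. Sidelobe envelopes multiply across axes, so the natural measure of distance between a beam and a path is

$$
D(z,\zeta)\triangleq\prod_{a=1}^d\max\{1,N_a|z_a-\zeta_a|\}.
$$

For $T\ge1$, the region $D\le T$ is covered by the sets $\{N_a|z_a-\zeta_a|\le2^{l_a}\text{ for all }a\}$, with integers $l_a\ge0$ summing to $\lceil\log_2T\rceil+d$. There are at most $C\log^{d-1}(2T)$ such sets. Each contains at most $CT$ points of $G$ and has normalized measure at most $CT/N$. Hence

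$$
\#\{\omega\in G:D(\omega,\zeta)\le T\}\le CT\log^{d-1}(2T). \tag{4}
$$

Likewise, for fixed $z$ and $\tau$ uniform on $\mathbb T^d$, the variable $D=D(z,\tau)$ satisfies

$$
\Pr\{D\le T\}+T^{2r}\,\mathbb E\big[D^{-2r}\mathbf 1_{D>T}\big]\le \frac{CT\log^{d-1}(2T)}{N},\qquad r\ge1. \tag{5}
$$

The second term is bounded by applying the bound for the first to the shells $2^lT<D\le2^{l+1}T$ and summing over $l\ge0$.

### A. Channels that hide between the beams

We use products of sine-power windows, whose rapid sidelobe decay is classical [11].

**Lemma 1.** *Let $1\le r_a\le 2L\le N_1$ be integers and let $\tau\in\mathbb T^d$. Let $f_\tau$ be the unit norm channel obtained by normalizing*

$$
\prod_a\tau_a^{-n_a}\big(1-e^{2\pi i n_a/N_a}\big)^{r_a-1}.
$$

*Then $f_\tau$ is a sum of $\prod_a r_a$ orthogonal paths, each of norm at least $c$, and for $z\in\mathbb T^d$*

$$
|s_{f_\tau}(z)|\le C\prod_a\max\{1,N_a|z_a-\tau_a|\}^{-r_a}.
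$$

*Proof.* The binomial theorem gives the paths. They are distinct points of a shifted DFT grid and are therefore orthogonal. This proves the first claim and shows that the normalizing factor is at most $N^{-1/2}$.

The response factors over the axes. With $x=z_a/\tau_a$, the unnormalized factor for axis $a$ is

$$
(1-x^{N_a})\sum_{l=0}^{r_a-1}(-1)^l\binom{r_a-1}{l}\frac1{1-xe^{2\pi il/N_a}}.
$$

The sum is a finite difference of order $r_a-1$, with step $2\pi/N_a$, of $t\mapsto(1-xe^{it})^{-1}$. If $|x-1|\ge4\pi r_a/N_a$, then $|1-xe^{it}|\ge|x-1|/2$ on the relevant interval. The difference is then at most $CN_a^{1-r_a}|x-1|^{-r_a}$. For all other $x$, the defining sum over $n_a$ bounds the factor by $2^{r_a-1}N_a$. Multiplying these bounds proves the lemma. ∎

**Theorem 1.** *Assume $N_1\ge2L$ and $\mathrm{SNR}\ge2$. Every reliable scheme satisfies*

$$
K\ge c\,\frac{N\cdot\mathrm{SNR}^{-1/(2r)}}{\log^{d-1}\mathrm{SNR}}
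$$

*with $r=\lfloor L^{1/d}\rfloor$. A reliable non-adaptive scheme satisfies this with $r=\lfloor(2L)^{1/d}\rfloor$.*

*Proof.* We use the two-point method [12]. Take $f_\tau$ with all $r_a=r$, and let $b=C\sqrt{\mathrm{SNR}}\ge1$. Define $h^\pm=h^0\pm bf_\tau$, where $h^0$ is chosen as follows.

- If $r^d\le L$, let $h^0=0$.
- Otherwise the scheme is non-adaptive and $L<r^d\le2L$. Split $f_\tau=f'+f''$ into two nonempty groups of at most $L$ paths, and let $h^0=b(f'-f'')$. Then $h^+=2bf'$ and $h^-=-2bf''$.

In both cases $h^\pm\in\mathcal H_L$, and $\|h^\pm\|^2\ge\mathrm{SNR}$ if the constant in $b$ is large enough. The two channels are opposite or orthogonal, so no estimate is accurate for both. Let $P^+,P^-,P^0$ be the laws of the beams, observations and internal randomness under the three channels. Reliability implies that the total variation distance satisfies $\mathrm{TV}(P^+,P^-)\ge0.8$.

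Put $T=b^{1/r}$. Let $H$ be the event that some beam has $D(z_k,\tau)\le T$, and let $p_\tau=P^0(H)$. Let $Q^\pm$ be the law of the experiment in which the mean response at $z$ is

$$
s_{h^0}(z)\pm b\,s_{f_\tau}(z)\mathbf 1_{D(z,\tau)>T}.
$$

The chain rule for relative entropy and Lemma 1 give

$$
\kappa_\tau\triangleq\mathrm{KL}(P^0\|Q^\pm)\le CT^{2r}\,\mathbb E^0\sum_kD(z_k,\tau)^{-2r}\mathbf 1_{D(z_k,\tau)>T}.
$$

By Pinsker's inequality, $\mathrm{TV}(P^0,Q^\pm)\le\sqrt{\kappa_\tau/2}$. The measures $P^\pm$ and $Q^\pm$ agree outside $H$, so

$$
\mathrm{TV}(P^\pm,Q^\pm)\le Q^\pm(H)\le p_\tau+\sqrt{\kappa_\tau/2}.
$$

Therefore $0.8\le2p_\tau+4\sqrt{\kappa_\tau/2}$ for every $\tau$.

Under $P^0$, the law of the beams does not depend on $\tau$, because either $h^0=0$ or the scheme is non-adaptive. By (5), the averages of $p_\tau$ and $\kappa_\tau$ over $\tau$ are both at most $CKT\log^{d-1}(2T)/N$. Jensen's inequality now gives $KT\log^{d-1}(2T)\ge cN$, which is the claim. ∎

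### B. Cartesian sweeps

The simplest way to shorten a sweep is to thin each axis separately.

**Theorem 2.** *Assume $N_1\ge2L$ and $\mathrm{SNR}\ge2$. If a reliable scheme measures a fixed product $X_1\times\dots\times X_d$ of angle sets, then*

$$
K\ge cN\cdot\mathrm{SNR}^{-1/(2r')},\qquad r'=1+\frac{2L-1}{d}.
$$

*Proof.* Put $U_a=N_a/|X_a|$ and $U=\prod_aU_a=N/K$. Let $r_a=2L$ on one axis with the largest $U_a$, and $r_a=1$ on the others.

On each axis there is a $\tau_a$ for which the one-dimensional channel of Lemma 1 has response energy at most $CU_a^{-2r_a}$ on $X_a$. Indeed, if $U_a$ exceeds a sufficiently large constant, apply (5) with $d=1$ and $T=cU_a$. With probability at least $1/2$ no beam has $D\le T$, and Markov's inequality bounds the remaining energy. For smaller $U_a$, (5) with $T=1$ bounds the mean energy by $C/U_a\le C'U_a^{-2r_a}$.

The product $f_\tau$ of these channels has $2L$ paths. Since $\max_aU_a\ge U^{1/d}$,

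$$
\sum_k|s_{f_\tau}(z_k)|^2\le CU^{-2}\big(\max_aU_a\big)^{-2(2L-1)}\le CU^{-2r'}.
$$

Split $f_\tau$ as in the second case of Theorem 1. Then $\mathrm{KL}(P^+\|P^-)\le C\,\mathrm{SNR}\cdot U^{-2r'}$. Reliability and Pinsker's inequality force $U^{2r'}\le C\,\mathrm{SNR}$. ∎

### C. Beam sets that meet all boxes

A *box* in $G_\sigma$ is a product of $d$ sets of cyclically consecutive grid points. A beam set $B$ is *$V$-dense* if it meets every box with at least $V$ points, in every $G_\sigma$. Long thin boxes are included.

**Lemma 2.** *For $1\le V\le N$ there is an explicit $V$-dense subset of $\bigcup_\sigma G_\sigma$ with at most $CN/V$ beams.*

*Proof.* We use the known dispersion bound for Halton points [13]. With prime bases $p_1,\dots,p_d$, the first $n$ points meet every half-open axis-parallel box in $[0,1)^d$ of volume at least $C_d/n$, where $C_d=2^dp_1\cdots p_d$. To see this, note that such a box contains a product of base-$p_a$ intervals of lengths $p_a^{-l_a}$ with $\prod_ap_a^{l_a}\le n$. The Chinese remainder theorem supplies a point in that product.

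Take $n=\lceil2^dC_dN/V\rceil$. Map each point $x$ to the index $(\lfloor N_ax_a\rfloor)_a$, and use these indices in every $G_\sigma$. A cyclic box with at least $V$ points contains a non-wrapping box with at least $V/2^d$ points. Its preimage has volume at least $C_d/n$, so it is met. ∎

## IV. CONNECTION WITH RATIONAL FUNCTIONS

We now show that a dense set detects every channel with few paths. Throughout this section, $f$ has the form (1) with $M$ terms. In the application, $f$ is a difference of two channels and $M=2L$.

### A. Representation by rational functions

As in [1], we start from the geometric series

$$
\sum_{n=0}^{N_a-1}(z/\zeta)^n=\frac{\zeta\,(z^{N_a}\zeta^{-N_a}-1)}{z-\zeta}.
$$

Replacing $z_a^{N_a}$ by $\sigma_a$ in each numerator turns $s_f$ into

$$
R_\sigma(z)=\sum_{j=1}^M\frac{b_{\sigma,j}}{\prod_a(z_a-\zeta_{j,a})}=\frac{P_\sigma(z)}{v(z)},\qquad v(z)=\prod_{j=1}^M\prod_{a=1}^d(z_a-\zeta_{j,a}). \tag{6}
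$$

Here the $b_{\sigma,j}$ are constants, and $P_\sigma$ has degree less than $M$ in each variable. Clearing denominators gives

$$
P_\sigma(z)=s_f(z)v(z)\qquad\text{for all }z\in G_\sigma, \tag{7}
$$

including the points where $v$ vanishes. Since each numerator is affine in $z_a^{N_a}$, we also have

$$
s_f(z)=\sum_\sigma R_\sigma(z)\prod_a\frac{1+\sigma_az_a^{N_a}}2\qquad\text{whenever }v(z)\ne0. \tag{8}
$$

The next lemma reduces our task to bounding one DFT coefficient at a time.

**Lemma 3.** *If $N_1\ge M$, then $\|f\|\le C\max_{\omega\in G}|s_f(\omega)|$.*

*Proof.* First let $d=1$. For $j=1,\dots,M$ in turn, let $\omega_j$ be a nearest grid point to $\zeta_j$ among those not yet chosen. Then $|\omega_j-\zeta_j|\le C/N$. Every unchosen grid point $z$ satisfies $|z-\omega_j|\le2|z-\zeta_j|$, and in particular $v(z)\ne0$. Lagrange interpolation of the polynomial in (7) gives, for such $z$,

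$$
s_f(z)=\sum_js_f(\omega_j)\,\frac{\omega_j-\zeta_j}{z-\zeta_j}\prod_{l\ne j}\frac{(\omega_j-\zeta_l)(z-\omega_l)}{(\omega_j-\omega_l)(z-\zeta_l)}.
$$

Distinct grid points are at least $4/N$ apart. The coefficient of $s_f(\omega_j)$ is therefore at most $C/(N|z-\omega_j|)$ in modulus, and its squares sum to at most $C$. Thus $s_f=\sum_js_f(\omega_j)\ell_j$ on the whole grid, where each $\ell_j$ has norm at most $C$ and depends only on the directions.

For general $d$, apply this identity on each axis. It expresses $s_f$ on $G$ as a combination of $M^d$ product functions of norm at most $C$, whose coefficients are values of $s_f$ on $G$. Parseval's identity finishes the proof. ∎

### B. A large moment lies in the hyperbolic cross

Fix $Q=(M^d)!$ and $\Lambda=4MQ^{4M}$.

**Lemma 4.** *Let $1\le q\le d$ and $1\le m\le M$. Consider the moments*

$$
\mu_\gamma=\sum_{j=1}^mb_ju_j^\gamma,\qquad\gamma\in\mathbb N_0^q,
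$$

*where $u_j\in\mathbb C^q$ and all $|u_{j,a}|\le1/\Lambda$. There is an index $\alpha$ with*

$$
\prod_a(\alpha_a+1)\le m\qquad\text{and}\qquad|\mu_\alpha|\ge c\max_\gamma|\mu_\gamma|.
$$

*Proof.* We may assume that some moment is nonzero. Put

$$
W(\gamma)=Q^{\sum_a\min\{\gamma_a,2M\}^2}.
$$

The weights lie between $1$ and a constant, and the moments tend to zero. Hence some $\alpha$ maximizes $W(\gamma)|\mu_\gamma|$, and it satisfies the second inequality.

Suppose that $\alpha_a\ge m$ for some $a$, and let $\mathbf e_a$ be the corresponding unit vector. The polynomial $\prod_j(x-u_{j,a})$ gives a recurrence

$$
\mu_\alpha=-\sum_{l=1}^mp_l\,\mu_{\alpha-l\mathbf e_a},\qquad|p_l|\le\binom ml\Lambda^{-l}.
$$

Maximality gives $|\mu_{\alpha-l\mathbf e_a}|\le Q^{4Ml}|\mu_\alpha|$. It follows that $1\le(1+\frac1{4M})^m-1<1$, a contradiction. So all $\alpha_a<m$.

Now form the matrix with entries $\mu_{\alpha+\beta-\beta'}$, indexed by $0\le\beta,\beta'\le\alpha$ coordinatewise. Its order is $n=\prod_a(\alpha_a+1)\le M^d$. Its entries equal $\sum_jb_ju_j^\beta u_j^{\alpha-\beta'}$, so its rank is at most $m$. It remains to show that the matrix is nonsingular.

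The identity permutation contributes $\mu_\alpha^n$ to the determinant. For any other permutation $\pi$, put $\delta_\beta=\beta-\pi(\beta)$. These vectors sum to zero and are not all zero. All coordinates of $\alpha+\delta_\beta$ lie in $[0,2M]$, so

$$
\prod_\beta|\mu_{\alpha+\delta_\beta}|\le|\mu_\alpha|^n\prod_\beta\frac{W(\alpha)}{W(\alpha+\delta_\beta)}=|\mu_\alpha|^nQ^{-\sum_\beta\|\delta_\beta\|^2}\le\frac{|\mu_\alpha|^n}{Q}.
$$

There are $n!-1<Q$ such permutations. The determinant is nonzero, and therefore $n\le m$. ∎

### C. Slow decay along one axis

Lemma 4 says that decay of high order along all axes at once requires many paths. We use it to find an axis along which $R_\sigma$ decays slowly.

Fix $\omega\in G$ and $\sigma$, and drop the subscript $\sigma$ from $R$ and $P$. For radii $\rho=(\rho_1,\dots,\rho_d)$, let $\Delta(\rho)$ be the polydisc $\{z\in\mathbb C^d:|z_a-\omega_a|\le\rho_a\text{ for all }a\}$. Let $\|\cdot\|_\rho$ denote the maximum modulus on the torus $|z_a-\omega_a|=\rho_a$. With $u_j=\zeta_j-\omega$, define

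$$
\operatorname{vol}(\rho)=\prod_aN_a\rho_a,\qquad
\nu(\rho)=\prod_{j,a}\max\{\rho_a,|u_{j,a}|\},\qquad
E(\rho)=\frac{\|P\|_\rho}{\nu(\rho)}.
$$

If $\rho'$ arises from $\rho$ by multiplying one radius by $\lambda\ge1$, the maximum principle gives

$$
E(\rho')\ge\lambda^{-M}E(\rho). \tag{9}
$$

The *obstacles* on axis $a$ are the numbers $|u_{1,a}|,\dots,|u_{M,a}|$ and $2$. None exceeds $2$. A radius $t\in(0,2\Lambda]$ is *clear* on that axis if no obstacle lies in $(t/\Lambda,\Lambda t)$. In particular, $2\Lambda$ is clear. Each nonzero obstacle excludes an open interval of logarithmic length $2\log\Lambda$. Hence the least clear radius $t^+\ge t$ satisfies

$$
t^+\le\Lambda^{2M+2}\,t. \tag{10}
$$

We call $\rho$ clear if all its coordinates are. On a clear torus, each factor of $v$ is within a factor of two of the corresponding factor of $\nu$, so

$$
cE(\rho)\le\|R\|_\rho\le CE(\rho). \tag{11}
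$$

For clear $\rho$, axis $a$ is *free* if $\rho_a<2$. Otherwise $\rho_a=2\Lambda$, and the axis is *full*.

**Lemma 5.** *Let $\rho$ be clear with $q\ge1$ free axes. Suppose that $\zeta_j\in\Delta(\rho)$ for at most $m$ indices $j$, where $m\ge1$. Then there is a free axis $a$ such that*

$$
E(\rho')\ge c\,(\rho'_a/\rho_a)^{-\lfloor m^{1/q}\rfloor}E(\rho)
$$

*whenever $\rho'$ is obtained by increasing $\rho_a$ through clear values.*

*Proof.* We may assume $R\ne0$. Use the variables $x_a=(z_a-\omega_a)/\rho_a$, and expand $R=\sum_{\beta\in\mathbb Z^d}c_\beta x^\beta$ on the unit torus. The coefficients of $v$ in these variables have absolute sum at most $2^{Md}\nu(\rho)$. The polynomial $P=Rv$ has at most $M^d$ coefficients. A Laurent coefficient $c_\beta$ of largest modulus therefore satisfies

$$
|c_\beta|\ge M^{-d}2^{-Md}E(\rho).
$$

We claim that some index $\beta^*$ and some free axis $a$ satisfy

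$$
|c_{\beta^*}|\ge cE(\rho),\qquad\beta^*_a\ge-\lfloor m^{1/q}\rfloor.
$$

If $\beta_a\ge0$ on a free axis, take $\beta^*=\beta$.

Otherwise, keep the exponents of $\beta$ on the full axes fixed, and write the exponents on the free axes as $-\gamma_a-1$ with $\gamma\in\mathbb N_0^q$. On the unit circle, $(x-u)^{-1}=\sum_{n\ge0}u^nx^{-n-1}$ if $|u|<1$, and only nonnegative powers occur if $|u|>1$. On a full axis all poles are inside the circle. Thus only the paths in $\Delta(\rho)$ contribute to these coefficients.

As a function of $\gamma$, the coefficients are therefore moments of at most $m$ points. These points have coordinates $u_{j,a}/\rho_a$, of modulus at most $1/\Lambda$ because $\rho$ is clear. One of the moments is $c_\beta$. Lemma 4 gives a moment of modulus at least $c|c_\beta|$ whose index satisfies $\prod_a(\alpha_a+1)\le m$. Some free axis has $\alpha_a+1\le\lfloor m^{1/q}\rfloor$, which proves the claim.

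No pole is crossed as $\rho_a$ increases through clear values, so the Laurent expansion remains valid. Cauchy's inequality gives $\|R\|_{\rho'}\ge|c_{\beta^*}|(\rho'_a/\rho_a)^{\beta^*_a}$, and (11) completes the proof. ∎

### D. The sampling inequality

Once the polydisc has large volume, the beams inside it control $P$, whatever its shape.

**Lemma 6.** *There is a constant $A=A(M,d)\ge\max\{M,3\}$ with the following property. Let $B$ be $V$-dense. If $A/N_a\le\rho_a\le2\Lambda$ for all $a$ and $\operatorname{vol}(\rho)\ge A^dV$, then*

$$
E(\rho)\le C\max_{z\in B}|s_f(z)|.
$$

*Proof.* On axis $a$, take the $M$ points $\omega_a\exp(il\rho_a/(4\Lambda M))$, $0\le l<M$. They lie within $\rho_a/4$ of $\omega_a$ and are at least $\rho_a/(8\Lambda M)$ apart. Let $F$ be the product of these sets. Lagrange interpolation on each axis gives

$$
\|P\|_\rho\le C_0\max_{t\in F}|P(t)|,\qquad C_0=\big(M(16\Lambda M)^{M-1}\big)^d.
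$$

Put $\delta=\min\{1/(4dC_0),1/(4\Lambda)\}$ and $A=2\pi/\delta$. Fix $t\in F$. The points of $G_\sigma$ within angle $\delta\rho_a$ of $t_a$ on every axis form a box with at least

$$
\prod_a\lfloor\delta\rho_aN_a/\pi\rfloor\ge\operatorname{vol}(\rho)/A^d\ge V
$$

points. This box contains some $z\in B$, and both $t$ and $z$ lie in $\Delta(\rho/2)$. On that smaller polydisc, Cauchy's inequality gives $|\partial_aP|\le2\|P\|_\rho/\rho_a$. Hence

$$
|P(t)-P(z)|\le2d\delta\|P\|_\rho\le\frac{\|P\|_\rho}{2C_0}.
$$

It follows that $\|P\|_\rho\le2C_0\max|P(z)|$, with the maximum over $B\cap G_\sigma\cap\Delta(\rho)$. At these points, (7) gives $|P(z)|\le2^{Md}\nu(\rho)|s_f(z)|$. ∎

For $1\le t\le N$, let $k(t)$ be the least $k\ge1$ with $t\le N_1\cdots N_k$. Define

$$
r_m(t)=\big\lfloor m^{1/(d-k(t)+1)}\big\rfloor,\qquad
\Phi_m(V)=\exp\int_1^Vr_m(t)\,\frac{dt}{t}.
$$

The function $r_m$ is nondecreasing and at most $m$. Let $\Gamma_m$ be the largest $t\le N$ with $r_m(t)=r_m(1)$. Then

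$$
\Gamma_m\ge N_1,\qquad\text{and}\qquad\Phi_m(V)=V^{\lfloor m^{1/d}\rfloor}\ \text{ for }1\le V\le\Gamma_m. \tag{12}
$$

**Theorem 3.** *Assume $N_1\ge A$ and $1\le V\le N/A^d$, and let $B$ be $V$-dense. Let $\omega\in G$, and suppose that $D(\omega,\zeta_j)<A^dV$ for at most $m$ indices $j$, where $1\le m\le M$. Then*

$$
|s_f(\omega)|\le C\,\Phi_m(V)\max_{z\in B}|s_f(z)|. \tag{13}
$$

*Consequently, every $f\in\mathcal H_M$ satisfies*

$$
\|f\|\le C\,\Phi_M(V)\max_{z\in B}|s_f(z)|. \tag{14}
$$

*Proof.* We grow a polydisc around $\omega$, always along an axis of slow decay, until Lemma 6 applies.

Start from the clear radii $\rho^0_a=(A/N_a)^+$. By (10), $|z_a|^{N_a}\le\exp(N_a\rho^0_a)\le C$ on this torus. The maximum principle, (8) and (11) give a $\sigma$ for which

$$
|s_f(\omega)|\le\|s_f\|_{\rho^0}\le CE(\rho^0). \tag{15}
$$

Fix this $\sigma$ and put $U=A^dV\le N$. Repeat the following step as long as $t=\operatorname{vol}(\rho)<U$.

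All factors $N_a\rho_a$ are at least $1$, and they exceed $N_a$ on full axes. Since $t\le N_1\cdots N_{k(t)}$, fewer than $k(t)$ axes are full. So at least $d-k(t)+1\ge1$ axes are free. Moreover, any $\zeta_j\in\Delta(\rho)$ has $D(\omega,\zeta_j)\le t<U$, so there are at most $m$ such indices. Lemma 5 therefore provides a free axis $a$ with decay exponent at most $r_m(t)$.

Let $o$ be the smallest obstacle above $\rho_a$, which exists because the axis is free. All radii in $[\rho_a,o/\Lambda]$ are clear. Increase $\rho_a$ until either the volume reaches $U$ or $\rho_a=o/\Lambda$. If the new volume is $t'$, this move divides $E$ by at most

$$
C(t'/t)^{r_m(t)}\le C\,\Phi_m(t')/\Phi_m(t).
$$

If $t'<U$, jump from $o/\Lambda$ to the clear radius $o^+$. By (9) and (10), the jump divides $E$ by at most a constant.

Each jump passes an obstacle, so there are at most $d(M+1)$ jumps. The process therefore stops after a bounded number of steps, at radii with $\operatorname{vol}(\rho)\ge U$. The volume intervals $[t,t']$ lie in $[1,U]$ and have disjoint interiors. Multiplying the losses gives

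$$
E(\rho^0)\le C\,\Phi_m(U)E(\rho)\le CA^{dM}\Phi_m(V)E(\rho).
$$

The final radii satisfy the assumptions of Lemma 6. Together with (15), this proves (13). Taking $m=M$ and applying Lemma 3 proves (14). ∎

The shape of the final polydisc depends on the unknown channel. This is why the beam set is required to meet boxes of all shapes.

## V. CHANNEL ESTIMATION ALGORITHM

From now on $A=A(2L,d)$. Given a tolerance $\eta$, a channel $h'\in\mathcal H_L$ is *consistent* if $|y_k-s_{h'}(z_k)|\le\eta$ for all beams measured so far. If a step below finds no consistent channel, the algorithm outputs zero.

---

**Dense Sweep Algorithm**

**Inputs:** $L$, $N_1,\dots,N_d$, $V$, $\eta$.

**Constraints:** $N_1\ge A$ and $1\le V\le N/A^d$.

**Output:** A channel estimate $\hat h$.

**Procedure:**

1. Measure the $V$-dense set $B$ of Lemma 2.
2. Choose a consistent $\tilde h$, with directions $\tilde\zeta_1,\dots,\tilde\zeta_L$. The one-round version stops and outputs $\hat h=\tilde h$.
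3. Measure the remaining points of $Z=\{\omega\in G:D(\omega,\tilde\zeta_j)<A^dV\text{ for some }j\}$.
4. Output a channel $\hat h$ consistent with both rounds.

---

**Theorem 4.** *Under the constraints above, suppose that $h\in\mathcal H_L$ and $|w_k|\le\eta$ for all measured beams. The one-round version uses at most $CN/V$ beams and satisfies*

$$
\|\hat h-h\|\le C\,\Phi_{2L}(V)\,\eta.
$$

*The two-round version uses at most $CV\log^{d-1}(2V)$ further beams and satisfies*

$$
\|\hat h-h\|\le C\,\Phi_L(V)\,\eta.
$$

*Proof.* The beam counts follow from Lemma 2 and (4). The true channel is consistent, so both choices can be made. The difference of two consistent channels lies in $\mathcal H_{2L}$ and has response at most $2\eta$ on the measured beams. Thus (14) gives the first bound.

For two rounds, $|s_{\hat h-h}(\omega)|\le2\eta$ on $Z$. If $\omega\in G\setminus Z$, no direction of $\tilde h$ has $D(\omega,\tilde\zeta_j)<A^dV$. Hence (13) applies with $m=L$ to both $h-\tilde h$ and $\hat h-\tilde h$. Subtracting gives $|s_{\hat h-h}(\omega)|\le C\Phi_L(V)\eta$. Lemma 3, applied to $\hat h-h$, finishes the proof. ∎

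With $\eta=0$ and $V=N/A^d$, a number of beams independent of $N$ recovers every channel exactly, for any $d$. At finite SNR we obtain the main result.

**Theorem 5.** *Fix $L$, $d$ and $0<\varepsilon\le1/2$, and assume $N_1\ge A$. For non-adaptive schemes put*

$$
r=\lfloor(2L)^{1/d}\rfloor,\qquad\Gamma=\Gamma_{2L},\qquad p=0,
$$

*and for adaptive schemes put*

$$
r=\lfloor L^{1/d}\rfloor,\qquad\Gamma=\min\{\Gamma_L,\sqrt N\},\qquad p=d-1.
$$

*There is a constant $C_1=C_1(L,d,\varepsilon)$ such that, whenever $C_1\log N\le\mathrm{SNR}\le\Gamma^{2r}$, the least number $K^*$ of DTFT beams used by a reliable scheme of that type satisfies*

$$
\frac{c}{(\log N)^{d-1}}\ \le\ \frac{K^*}{N\cdot\mathrm{SNR}^{-1/(2r)}}\ \le\ C(\log N)^{p+1/(2r)}.
$$

*For $d\ge2$ we have $\Gamma\ge N_1$ in both cases.*

*Proof.* The lower bound is Theorem 1, since $\log\mathrm{SNR}\le2r\log N$.

For the upper bound, put $\eta^2=\log(10\cdot2^dN)$. The algorithm measures distinct beams from a codebook of size $2^dN$, and $\Pr\{|w_k|>\eta\}=e^{-\eta^2}$. All noise samples are therefore at most $\eta$ with probability at least $0.9$. The same union bound, over the whole codebook, applies to shared antenna noise.

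Choose $V=c_0(\mathrm{SNR}/\log N)^{1/(2r)}$ with $c_0\le A^{-d}$. Then $V\le\Gamma$ and $V\le N/A^d$. Also $V\ge1$, provided $C_1\ge c_0^{-2r}$. By Theorem 4 and (12),

$$
\|\hat h-h\|\le CV^r\sqrt{\log N}=Cc_0^r\sqrt{\mathrm{SNR}}.
$$

This is at most $\varepsilon\|h\|$ once $c_0$ is small enough. One round uses at most $CN/V$ beams. Two rounds use at most $C(N/V)\log^{d-1}N$, because $V\le\sqrt N$ in the adaptive case. The last assertion follows from (12) and $N\ge N_1^2$. ∎

Within the range of Theorem 5, and up to logarithms, the questions of Section II-B have these answers:

1. A non-adaptive sweep needs $N\cdot\mathrm{SNR}^{-1/(2r)}$ beams, with $r=\lfloor(2L)^{1/d}\rfloor$.
2. A Halton subset of the twice oversampled DFT codebook is optimal among all choices of DTFT angles. For $d\ge2$, Cartesian sweeps have a strictly worse exponent, since $1+(2L-1)/d>(2L)^{1/d}$.
3. Adaptivity replaces $2L$ by $L$, and two rounds obtain the whole gain.

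## VI. COMPARISON OF EXPONENTS

Table I evaluates the exponents of Theorems 2 and 5. A smaller $r$ means that more beams can be skipped at a given SNR.

**TABLE I.** The exponent $r$ in $N\cdot\mathrm{SNR}^{-1/(2r)}$. The Cartesian rows are lower bounds on $r$.

| Axes and sweep | $L=1$ | $L=2$ | $L=3$ | $L=4$ | $L=7$ | $L=8$ |
|---|---|---|---|---|---|---|
| $d=1$, non-adaptive | 2 | 4 | 6 | 8 | 14 | 16 |
| $d=2$, Cartesian | 1.5 | 2.5 | 3.5 | 4.5 | 7.5 | 8.5 |
| $d=2$, non-adaptive | 1 | 2 | 2 | 2 | 3 | 4 |
| $d=2$, adaptive | 1 | 1 | 1 | 2 | 2 | 2 |
| $d=4$, Cartesian | 1.25 | 1.75 | 2.25 | 2.75 | 4.25 | 4.75 |
| $d=4$, non-adaptive | 1 | 1 | 1 | 1 | 1 | 2 |
| $d=4$, adaptive | 1 | 1 | 1 | 1 | 1 | 1 |

For example, take a large square array, three paths, and unit SNR per antenna, so that $\mathrm{SNR}=N$. A Cartesian sweep needs at least order $N^{6/7}$ beams. Up to logarithms, the best non-adaptive sweep needs $N^{3/4}$ and the best adaptive sweep needs $N^{1/2}$. A non-adaptive sweep of a ULA with the same number of antennas needs $N^{11/12}$.

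## VII. CONCLUSIONS AND FUTURE WORK

The rational structure found in [1] also governs DTFT beam sweeping in noise. In the range of Theorem 5, a beam set that meets boxes of all shapes has a noise exponent equal to the integer part of the $d$-th root of $2L$, or of $L$ after one adaptive round. No placement of DTFT beams improves these exponents.

The results are worst-case scaling laws for fixed $L$ and $d$. Our constants are very large, so they do not predict beam counts for small arrays. Steps 2 and 4 of the algorithm are nonlinear fits, and we make no claim about their computational cost. The exact logarithmic factors remain open. So does the optimal beam count for $\mathrm{SNR}>\Gamma^{2r}$, where Theorems 1 and 4 still apply but need not match.
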